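\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Th}{\mathcal T_h}
\title{Exact Convergence Rates of Cyclic and Maximal Weighted Residual Kaczmarz Methods with Oblique Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For large consistent linear systems with correlated random rows, we determine exactly how much oblique projection changes the speed of the Kaczmarz method. Each stored row performs one step of the Schur algorithm on the row correlations. Let $f_\ell$ be the $\ell$th Schur iterate. For arbitrary stationary correlations, the cyclic method with $\ell$ stored rows has rate $1/n$ times the \emph{mean} of $1-|f_\ell|^2$ on the unit circle during its first sweep. Growing memory restores the speed of independent rows if and only if the spectral density is positive almost everywhere. One stored row restores at least $2/3$ of that speed for all completely monotone correlations, and $2/3$ is sharp. For other correlations it can slow the method by an arbitrarily large factor. On tall Gaussian matrices with nonzero mean, the maximal weighted residual rule has rate $2\log(m/n)/n$ times the \emph{maximum} of $1-|f_\ell|^2$. With one stored row, it is within a factor $9/8$ of every possible row-action method.
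\end{abstract}

\section{Introduction}
We consider a consistent linear system
\begin{equation}\label{sys}
Ax=b,\qquad A\in\mathbb R^{m\times n},
\end{equation}
whose rows are strongly correlated. The Kaczmarz method \cite{K37} projects the iterate onto one equation at a time. The equation may be chosen cyclically, at random \cite{SV09}, by the maximal weighted residual (MWRK) \cite{M77}, or by a greedy randomized rule \cite{BW18}. Nearly parallel rows make these projections short. Known remedies include projection onto two rows \cite{NW13}, onto large random blocks \cite{DNRY}, and onto all the rows selected so far \cite{LNW}.

Li, Wang, Bao and Liu \cite{LWBL} proposed to move obliquely, in a direction that keeps the previous equation satisfied. Wang, Li, Bao and Liu \cite{WLBL} combined this step with the two greedy rules. They observed large gains for the resulting GRKO and MWRKO methods on random matrices with entries in $[c,1]$. With rows in their natural order, the same iteration is the affine projection algorithm of adaptive filtering \cite{OU84,SS04}. The comparisons in \cite{LWBL,WLBL} are between single steps or between upper bounds. They leave open how large the gain over a whole run is, for which correlations there is a gain, and how much more could be had by storing more rows.

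Two lines of work are closest to ours. Kwapie\'n and Mycielski \cite{KM01} studied orthogonal projections along a stationary sequence in Hilbert space with correlations $c_t$. They used the function $1/\sum_{t\ge0}c_tz^t$ to decide whether the method converges; see also \cite{HW17}. De Sa, Ahle, Bulatov and R\'e \cite{DABR} found high-dimensional error curves for orthogonal projections on independent isotropic rows by a resolvent recursion. We use both devices. In other directions, tight bounds for the classical cyclic method are given in \cite{YD26}, bounds for Markovian rows in \cite{BJNNW}, and estimates for maximal residual selection on centered Gaussian matrices in \cite{HN19}.

In this paper, we answer the three questions for large random matrices. We show that oblique projections on correlated rows act like relaxed projections on independent rows, and that the relaxation is determined by a Schur iterate. This gives the exact error and the singular value distribution of a cyclic sweep, with no assumption on the decay of the correlations (Theorem~\ref{cyc}). It also tells us when oblique projection helps (Theorem~\ref{eff}). A separate argument, which counts trajectories backwards in time, gives the exact rates of MWRK and MWRKO on the Gaussian version of the test matrices of \cite{WLBL} (Theorem~\ref{gre}).

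Section 2 describes the method and the matrices and proves three lemmas. Section 3 contains the convergence theorems. Section 4 gives examples, and Section 5 concludes.

Throughout, $a_i^T$ is the $i$th row of $A$, $\tilde x$ is a solution of (\ref{sys}), and $e_t=x^{(t)}-\tilde x$. A \emph{random start} means that $e_0/\|e_0\|$ is uniform on the sphere and independent of $A$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or spectral, Frobenius and nuclear norms, and $\sigma$ for normalized arc length on the unit circle. For a function $\phi$ on the circle with Fourier coefficients $\phi_j$, put
\[
\Th(\phi)=(\phi_{s-t})_{s,t=1}^h=h\int\phi(z)\,y_zy_z^*\,d\sigma,\qquad y_z=h^{-1/2}(z^{-t})_{t=1}^h .
\]
Thus $\|\Th(\phi)\|\le\|\phi\|_\infty$ and $\|\Th(\phi)\|_*\le h\int|\phi|\,d\sigma$. The letters $c,C$ in estimates denote positive constants independent of $n$.

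\section{The Oblique Method on Correlated Rows and its Lemmas}
Fix the number $\ell\ge0$ of stored rows. In Algorithm~\ref{alg}, $\ell=0$ is the Kaczmarz method and $\ell=1$ is the method of \cite{LWBL,WLBL}. We call the rows $i_{t-\ell},\dots,i_t$ \emph{active} at step $t$, omitting subscripts below $1$.

\begin{algorithm}[ht]
\caption{Kaczmarz Method with Oblique Projection and $\ell$ Stored Rows}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $b$, $x^{(0)}$, $\ell$, $K$
\For{$t=1,\dots,K$}
\State Select a row $i_t$
\State Let $d_t$ be the component of $a_{i_t}$ orthogonal to $a_{i_{t-1}},\dots,a_{i_{t-\ell}}$
\State $x^{(t)}=x^{(t-1)}+\|d_t\|^{-2}\big(b_{i_t}-\ip{a_{i_t}}{x^{(t-1)}}\big)d_t$ \quad(no change if $d_t=0$)
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{basic}
Let $\hat d_t=d_t/\|d_t\|$, or $0$ if $d_t=0$. Then $e_t=(I-\hat d_t\hat d_t^T)e_{t-1}$, and $e_t$ is orthogonal to the rows active at step $t$. If $D$ has as rows $h$ consecutive vectors $\hat d_t^T$, and $U$ is the strictly lower triangular part of $DD^T$, then the product of these $h$ projections is
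\[
F=I-D^T(I+U)^{-1}D,\qquad\text{and}\qquad\|(I+U)^{-1}D\|\le1 .
\]
\end{lemma}
\begin{proof}
By induction, $e_{t-1}$ is orthogonal to the stored rows, so $\ip{a_{i_t}}{e_{t-1}}=\ip{d_t}{e_{t-1}}$. This gives the first two claims. Now apply the $h$ projections to any vector $e$. The signed step lengths $\lambda_t$ satisfy $(I+U)\lambda=De$, the result is $e-D^T\lambda$, and $\|\lambda\|\le\|e\|$ by Pythagoras' theorem.
\end{proof}

For the cyclic method, we let the columns of $\sqrt n\,A$ be independent copies of $(u_1,\dots,u_m)^T$, where
\begin{equation}\label{model}
u_t=\sum_{j\in\mathbb Z}k_j\xi_{t-j}+s_t,\qquad Eu_t^2=1 .
\end{equation}
All quantities are real and $\sum k_j^2<\infty$. The $\xi_t$ are i.i.d.\ with mean $0$, variance $1$ and finite fourth moment. The process $s$ is stationary and independent of $\xi$, with $Es_ts_0=\int z^td\mu_s$ for a measure $\mu_s$ singular to $\sigma$. As $n\to\infty$, $\ip{a_i}{a_{i+t}}$ tends to
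\[
c_t=\int z^t\,d\mu,\qquad d\mu=w\,d\sigma+d\mu_s,\qquad w(z)=\Big|\sum_jk_jz^j\Big|^2 .
\]
We assume only that $\mu$ has infinite support. The form (\ref{model}) includes all stationary Gaussian sequences. With constant $s_t$, it includes i.i.d.\ entries with nonzero mean, after scaling.

The Schur function $f_0$ of $\mu$ and its Schur iterates are defined by
\begin{equation}\label{schur}
\sum_{t\ge0}c_tz^t=\frac1{1-zf_0(z)},\qquad f_{j+1}(z)=\frac1z\,\frac{f_j(z)-f_j(0)}{1-f_j(0)f_j(z)} .
\end{equation}
They are analytic in the unit disk, with modulus less than $1$. Using their boundary values, we put
\[
\theta_\ell=1-|f_\ell|^2,\qquad \eta_\ell=\int\theta_\ell\,d\sigma .
\]
We need three known facts \cite{Kh01,S05}. The last two are due to Khrushchev.
\begin{itemize}
\item[(S1)] A probability measure with Schur function $f$ has density $(1-|f|^2)/|1-zf|^2$ a.e.
\item[(S2)] If $\varphi_\ell$ is the $\ell$th orthonormal polynomial of $\mu$, the Schur function of $|\varphi_\ell|^2d\mu$ is $f_\ell$ times a finite Blaschke product.
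\item[(S3)] $\int|f_\ell|^2d\sigma\to0$ as $\ell\to\infty$ if and only if $w>0$ a.e.
\end{itemize}
On the circle, (\ref{schur}) gives
\begin{equation}\label{ratio}
\theta_{j+1}=\frac{1-f_j(0)^2}{|1-f_j(0)f_j|^2}\,\theta_j .
\end{equation}
Hence $\{\theta_\ell>0\}=\{w>0\}$ up to a null set.

The next lemma removes the dependence between different parts of a sweep. Take $i_t=t$ and a window of $h$ consecutive steps after step $\ell$. Let $F$ be the product of its projections. Let $X$ be the $h\times n$ matrix whose columns are the copies of $n^{-1/2}(\xi_t)$, with $t$ in the window. Put $Y=(XX^T)^{-1/2}X$. If $XX^T$ is singular, let $Y$ be a fixed matrix with orthonormal rows.

\begin{lemma}\label{window}
There is a function $\beta$ with real Fourier coefficients and $|1-\beta|=|f_\ell|$ a.e.\ such that
\[
\lim_{h\to\infty}\limsup_{n\to\infty}\frac1h\,E\big\|F-\big(I-Y^T\Th(\beta)Y\big)\big\|_*=0 .
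\]
\end{lemma}
\begin{proof}
Let $v_t$ be the error of the best linear prediction of $u_t$ from $u_{t-1},\dots,u_{t-\ell}$, scaled so that $Ev_t^2=1$. Its spectral measure is $|\varphi_\ell|^2d\mu$. We have $v_t=\sum_j\gamma_j\xi_{t-j}+s'_t$, where $s'$ has singular spectral measure. Put $\gamma(z)=\sum\gamma_jz^j$, and let $\psi$ be $z$ times the Schur function of $|\varphi_\ell|^2d\mu$. By (S1) and (S2),
\[
\sum_{t\ge0}(Ev_tv_0)z^t=\frac1{1-\psi}\ \text{ in the disk},\qquad
|\gamma|^2=\frac{1-|\psi|^2}{|1-\psi|^2},\quad|\psi|=|f_\ell|\ \text{ on the circle}.
\]
Define $\beta=|\gamma|^2(1-\psi)$. Then $1-\beta=-\bar\psi(1-\psi)/(1-\bar\psi)$, so $|1-\beta|=|f_\ell|$.

Form $V$ from $v$ as $X$ was formed from $\xi$, and put $R=\Th(1-\psi)$, so that $\|R\|\le2$. Fix $h$ and let $n\to\infty$. The Gram matrix of the $h+\ell$ rows involved tends in probability to a positive definite Toeplitz matrix. Therefore $\|D-V\|\to0$ and $(I+U)^{-1}\to R$. Also $\|X-Y\|\to0$. Lemma~\ref{basic} gives
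\[
\|F-(I-V^TRV)\|_*\to0,\qquad\|RV\|\le1+o(1).
\]
The estimates below hold in this limit in probability.

Given $\varepsilon>0$, choose a partial sum $p=\sum_{|j|\le q}\gamma_jz^j$ with $\|\gamma-p\|_{L^2}\le\varepsilon$. Write $V=V_0+V_1+V_2$, where $V_0=\Th(p)X$ and $V_2$ is formed from $s'$. By the law of large numbers,
\[
\|V_0\|\le\|p\|_\infty,\qquad\|V_0\|_F\le\sqrt h,\qquad\|V_1\|_F\le\varepsilon\sqrt h+\sqrt{2q}.
\]
With $\Sigma=EV_2V_2^T$, we also have
\[
\|V_2\|_*=\tr\Sigma^{1/2}\le h\int(y_z^*\Sigma y_z)^{1/2}d\sigma=o(h)\qquad(h\to\infty).
\]
Indeed, $y_z^*\Sigma y_z$ is a Fej\'er mean of a singular measure. It tends to zero a.e., and its square root is bounded in $L^2$. It follows that
\begin{align*}
\|V^TRV-V_0^TRV_0\|_*&\le\|V_1\|_F\big(\|RV\|_F+2\|V_0\|_F\big)+\|V_2\|_*\big(\|RV\|+2\|V_0\|\big)\\
&\le3\varepsilon h+o(h).
\end{align*}
The matrices $\Th(p)^TR\,\Th(p)$ and $\Th(|p|^2(1-\psi))$ have norms bounded in $h$. They agree outside their first and last $q$ rows and columns, so their difference has nuclear norm $O(1)$. Finally,
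\[
\|\Th(|p|^2(1-\psi))-\Th(\beta)\|_*\le2h\int\big||p|^2-|\gamma|^2\big|\,d\sigma\le4\varepsilon h .
\]
The total error is at most $7\varepsilon h+o(h)$. The norm in the lemma never exceeds $4h$, so the bound passes to expectations.
\end{proof}

For the greedy method, we use Gaussian entries with nonzero mean. Fix $0<\rho<1$ and $\delta>0$, and let
\begin{equation}\label{gauss}
a_i=\bar a+\kappa g_i,\quad\bar a=\sqrt{\tfrac\rho n}\,(1,\dots,1)^T,\quad\kappa=\sqrt{\tfrac{1-\rho}n},\quad n^{1+\delta}\le m\le n^{1/\delta},
\end{equation}
where the $g_i$ are independent standard Gaussian vectors. Here $c_t=\rho$ for $t\ne0$, and induction in (\ref{schur}) gives
\begin{equation}\label{equi}
f_\ell(z)=\frac{\rho_\ell}{1-(1-\rho_\ell)z},\qquad\rho_\ell=\frac\rho{1+\ell\rho}.
\end{equation}
Put $L=\sqrt{2\log(m/n)}$, so that $L^2$ has order $\log n$, and define
\[
\chi_i(e)=\tfrac12\big(L^2-\ip{g_i}e^2/\|e\|^2\big)_+,\qquad\chi_i(0)=L^2/2 .
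\]
This is a nonincreasing, $L$-Lipschitz function of $|\ip{g_i}e|/\|e\|$.

\begin{lemma}\label{geo}
In the model (\ref{gauss}), the following hold with probability tending to one.
\begin{itemize}
\item[(a)] All inner products among $\bar a,a_1,\dots,a_m$ are within $o(1)$ of their means.
\item[(b)] For every set $S$ with $1\le|S|\le n$, the singular values of $(g_i^T)_{i\in S}$, and of its restriction to $\bar a^\perp$, are $\sqrt n+O(\sqrt{|S|\log n})$.
\item[(c)] For all disjoint $S,S'$ and all $v\in\operatorname{span}\{a_i:i\in S'\}$,
\[
\sum_{i\in S}\ip{g_i}v^2\le C(|S|+|S'|)\log n\,\|v\|^2 .
\]
\item[(d)] For every unit vector $e$, $\max_i\ip{g_i}e\ge L-2$ and $\sum_i\exp(-\chi_i(e))\le CnL$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from Bernstein's inequality and a union bound. The singular values of a standard Gaussian $r\times s$ matrix, $s\le r$, are within $\sqrt s+x$ of $\sqrt r$, except with probability $2\exp(-x^2/2)$ \cite{DS01}. A union bound over the sets gives (b). It also gives (c), after conditioning on the rows in $S'$.

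For (d), first fix $e$. The number of $i$ with $\ip{g_i}e\ge L-1$ is binomial with mean at least $cn\exp(L)/L$. The terms $\exp(-\chi_i(e))$ are independent, lie in $[0,1]$, and have mean at most $2Ln/m$. By Chernoff bounds, that number exceeds $2n$ and the sum is at most $5nL$, except with probability $2\exp(-nL)$. So both statements hold on an $L^{-2}$-net of the sphere with at most $(3L^2)^n$ points. If $\|e-e'\|\le L^{-2}$, then (b) with $|S|=n$ shows that $|\ip{g_i}{e-e'}|\le C/L$ for all but $n$ indices. For the remaining indices $\chi_i$ changes by at most $C$. This proves (d) for all $e$.
\end{proof}

\section{Cyclic and Maximal Weighted Residual Kaczmarz Methods with Oblique Projection}
We now show that the same function $\theta_\ell$ determines the speed of both selection rules.

\subsection{Cyclic Kaczmarz Method with Oblique Projection}
Let $i_t=t$, and let $Q=(I-\hat d_m\hat d_m^T)\cdots(I-\hat d_1\hat d_1^T)$ be the iteration matrix of one sweep. Each sweep begins with empty memory, so the error after $p$ sweeps is $Q^pe_0$.

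\begin{theorem}\label{cyc}
Consider the model (\ref{model}) with a random start. Let $n\to\infty$ and $m/n\to\alpha\in(0,\infty)$. Then, in probability,
\begin{equation}\label{rate}
\|e_m\|^2/\|e_0\|^2\longrightarrow\exp(-\alpha\eta_\ell).
\end{equation}
The empirical eigenvalue distribution of $Q^TQ$ converges weakly in probability to a law $\pi$ on $[0,1]$. Near $0$, the function $\zeta\mapsto\int\frac{\zeta\lambda}{1-\zeta\lambda}\,d\pi(\lambda)$ is the inverse of
\[
Z(M)=\frac M{1+M}\exp\Big(\alpha\int\frac{\theta_\ell}{1+M\theta_\ell}\,d\sigma\Big).
\]
The largest point of the support of $\pi$ is $\Lambda=1/\sup_{M>0}Z(M)$, and $\Lambda<1$ if and only if $\alpha\,\sigma\{w>0\}>1$. If $\alpha\eta_\ell>1$, then $\Lambda\le\alpha\eta_\ell\exp(1-\alpha\eta_\ell)$. For each fixed $p$, $\|Q^pe_0\|^2\le(\Lambda^p+o(1))\|e_0\|^2$ with probability tending to one.
\end{theorem}
\begin{proof}
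Fix $h$ and put $B=\Th(\beta)$. After step $\ell$, take $N=\lfloor(m-\ell)/h\rfloor$ consecutive windows. Their matrices $Y_1,\dots,Y_N$ are independent. Define $Q_0=I$ and $Q_j=(I-Y_j^TBY_j)Q_{j-1}$. Since $\|I-B\|\le1$, all factors are contractions. The windows are identically distributed, and fewer than $\ell+h$ steps lie outside them. Telescoping and Lemma~\ref{window} give
\begin{equation}\label{couple}
\lim_{h\to\infty}\limsup_{n\to\infty}\tfrac1nE\|Q-Q_N\|_*=0 .
\end{equation}
With $\Theta=I-(I-B)^T(I-B)$, we have $0\preceq\Theta\preceq I$ and
\[
Q_{j+1}^TQ_{j+1}=Q_j^TQ_j-Q_j^TY_{j+1}^T\Theta Y_{j+1}Q_j .
\]
Let $H_h(M)=h^{-1}\tr[\Theta(I+M\Theta)^{-1}]\in[0,1]$. Fix $0<M<\frac14\exp(-\alpha)$ and set
\[
\zeta_j=\frac M{1+M}\exp\Big(\frac{jh}nH_h(M)\Big),\qquad
G_j=(I-\zeta_jQ_jQ_j^T)^{-1}-I,\qquad M_j=\frac{\tr G_j}n .
\]
For large $n$ we have $\zeta_j\le1/2$ and $0\preceq G_j\preceq I$. Also $M_0=M$.

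Write $Y=Y_{j+1}$. By Woodbury's identity, replacing $Q_j$ by $Q_{j+1}$ at fixed $\zeta_j$ changes $\tr G_j$ by
\[
-\tr\big[(I+\Theta YG_jY^T)^{-1}\Theta\,Y(G_j+G_j^2)Y^T\big].
\]
If $W$ is independent of $X$ and $\|W\|\le2$, the entries of $XWX^T-n^{-1}(\tr W)I$ have mean zero and variance $O(1/n)$. Hence $E\|YWY^T-n^{-1}(\tr W)I\|\to0$ uniformly in $W$. Next, replacing $\zeta_j$ by $\zeta_{j+1}$ adds $hH_h(M)\,n^{-1}\tr(G_j+G_j^2)+O(1/n)$ to the trace. Thus
\[
n(M_{j+1}-M_j)=h\big(H_h(M)-H_h(M_j)\big)\frac{\tr(G_j+G_j^2)}n+\varepsilon_j,\qquad\max_jE|\varepsilon_j|\to0 .
\]
As $H_h$ is $1$-Lipschitz on $[0,\infty)$, Gronwall's inequality gives $E|M_N-M|\to0$.

The Avram--Parter theorem \cite{BS99} states that, for bounded $\phi$, the singular value distribution of $\Th(\phi)$ tends to the law of $|\phi|$ under $\sigma$. With $\phi=1-\beta$, it gives $H_h(M)\to\int\theta_\ell/(1+M\theta_\ell)\,d\sigma$. On contractions, $n^{-1}\tr(I-\zeta Q^TQ)^{-1}$ is Lipschitz in $\zeta\in[0,1/2]$ and in $Q$ for the norm $n^{-1}\|\cdot\|_*$. So (\ref{couple}) yields
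\[
\tfrac1n\tr\big(I-Z(M)Q^TQ\big)^{-1}-1\longrightarrow M\quad\text{in probability}.
\]
These limits determine all moments, and hence $\pi$. The mean of $\pi$ is $1/Z'(0)=\exp(-\alpha\eta_\ell)$. Given $A$, the ratio $\|Q^pe_0\|^2/\|e_0\|^2$ has mean $\|Q^p\|_F^2/n$ and variance $O(1/n)$. This proves (\ref{rate}).

To find $\Lambda$, note that $Z(\infty)=1$ and
\[
M(1+M)\frac{Z'(M)}{Z(M)}=1-\alpha\int\frac{M\theta_\ell}{1+M\theta_\ell}\cdot\frac{\theta_\ell+M\theta_\ell}{1+M\theta_\ell}\,d\sigma .
\]
The right side decreases from $1$ to $1-\alpha\,\sigma\{w>0\}$. So $\sup Z>1$ exactly when $\alpha\,\sigma\{w>0\}>1$. The inverse of $Z$ is analytic along $[0,\sup Z)$ and singular at the endpoint. Its Taylor coefficients are the moments of $\pi$, so Pringsheim's theorem gives $1/\Lambda=\sup Z$. The upper bound on $\Lambda$ follows from $\theta_\ell/(1+M\theta_\ell)\ge\theta_\ell/(1+M)$ at $M=1/(\alpha\eta_\ell-1)$. Finally, $Q$ differs in rank $o(n)$ from a contraction of squared norm at most $\Lambda+o(1)$. Hence $\|Q^p\|_F^2/n\le\Lambda^p+o(1)$.
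\end{proof}

{\bf Remark 1.} Applied to the first $\lfloor\tau n\rfloor$ rows, (\ref{rate}) gives the whole error curve $\exp(-\tau\eta_\ell)$ of the first sweep. Independent centered rows have $\eta_\ell=1$. Thus $\eta_\ell$ is the fraction of their speed that the method retains. The function $Z$ has the form known for free multiplicative infinitely divisible laws \cite{BV92}.

The dependence of $\eta_\ell$ on the correlations is as follows.

\begin{theorem}\label{eff}
(a) $\eta_\ell=0$ if and only if $w=0$ a.e. Moreover, $\eta_\ell\to1$ as $\ell\to\infty$ if and only if $w>0$ a.e.

(b) Suppose that $c_t=\int_0^1x^t\,d\nu(x)$ for $t\ge0$, where $\nu$ is a probability measure and $c_1=\rho<1$. Then
\begin{equation}\label{cm}
\eta_\ell\ge1-\frac\rho{2+(2\ell-1)\rho}>\frac{2\ell}{2\ell+1}.
\end{equation}
The first inequality is an equality when $c_t=\rho$ for all $t\ne0$.

(c) If $w$ is not zero a.e., then
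\[
\frac{1-|c_1|}{1+|c_1|}\le\frac{\eta_1}{\eta_0}\le\frac{1+|c_1|}{1-|c_1|}.
\]
As $c_1\to1$, both bounds are attained up to constant factors.
\end{theorem}
\begin{proof}
Part (a) follows from $\{\theta_\ell>0\}=\{w>0\}$ and (S3).

For (b), let $\mathcal M$ be the class of functions $\int_0^1(1-xz)^{-1}d\tau(x)$, where $\tau$ is a finite nonnegative measure. A Pick function is an analytic function with nonnegative imaginary part in the upper half-plane. A real power series $f$ belongs to $\mathcal M$ if and only if $zf$ is a Pick function that is real analytic on $(-\infty,1)$ \cite{LP16}. Every member of $\mathcal M$ is itself a Pick function, nonnegative and nondecreasing on $(-\infty,1)$.

By hypothesis, $\sum c_tz^t\in\mathcal M$. So $zf_0=1-1/\sum c_tz^t$ meets the criterion, and $f_0\in\mathcal M$. If $f_j\in\mathcal M$, then $0\le f_j\le1$ on $(-\infty,1)$. The M\"obius map in (\ref{schur}) preserves the upper half-plane and has no pole in $[0,1]$. Hence $f_{j+1}\in\mathcal M$.

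Write $f_j=\sum_iq_iz^i$. Since $\sum q_i\le1$, there is a probability measure $\tau'$ on $[0,1]$ with $q_i=\int x^i(1-x)\,d\tau'$. Put $N_i=\int x^id\tau'$, so that $q_i=N_i-N_{i+1}$. Chebyshev's integral inequality gives $q_i\le q_0N_i$. Therefore
\[
f_{j+1}(0)=\frac{q_1}{1-q_0^2}\le\frac{q_0}{1+q_0},\qquad
q_0(N_i^2-N_{i+1}^2)=q_0q_i(2N_i-q_i)\ge(2-q_0)q_i^2 .
\]
As $f_0(0)=\rho$, the first inequality gives $f_\ell(0)\le\rho/(1+\ell\rho)$. Summing the second gives $\int|f_\ell|^2d\sigma\le f_\ell(0)/(2-f_\ell(0))$. This proves (\ref{cm}), and (\ref{equi}) gives the case of equality.

The inequalities in (c) follow from (\ref{ratio}), since $f_0(0)=c_1$. The equality case in (b) attains the upper order. For the lower order, take $\mu=(1-\varepsilon)\delta_1+\sigma|_\Gamma$, where $\Gamma$ is the arc of measure $\varepsilon$ centered at $-1$. Then $1-c_1\sim2\varepsilon$ and $1-c_2=O(\varepsilon^3)$, so
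\[
\eta_1\le1-f_1(0)^2\le2(1-f_1(0))=\frac{2(1-c_2)}{1-c_1^2}=O(\varepsilon^2).
\]
By (S1), $\theta_0=w/|\sum_{t\ge0}c_tz^t|^2$. On the middle half of $\Gamma$, the boundary values of this series are bounded uniformly in $\varepsilon$. Indeed, the atom contributes $(1-\varepsilon)/(1-z)$. The arc contributes a bounded term and a constant times $\log|(z-z_1)/(z-z_2)|$, where $z_1,z_2$ are its endpoints. Thus $\eta_0\ge c\varepsilon$ and $\eta_1/\eta_0=O(1-c_1)$.
\end{proof}

{\bf Remark 2.} Part (b) covers all mixtures of exponential decays, including the power laws $(1+t)^{-s}$, $s>0$. However slowly they decay, one stored row retains more than $2/3$ of the speed of independent rows. The test matrices of \cite{WLBL} are the worst case in this class.

{\bf Remark 3.} From the same point, an oblique step always reduces the error at least as much as an orthogonal step \cite{LWBL}. Part (c) shows that this comparison fails for whole runs. The oblique method can be slower by any factor, even when consecutive rows are nearly parallel.

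\subsection{Maximal Weighted Residual Kaczmarz Method with Oblique Projection}
Now let $i_t$ maximize $|b_i-\ip{a_i}{x^{(t-1)}}|/\|a_i\|$. This is MWRK for $\ell=0$ and MWRKO for $\ell=1$.

\begin{theorem}\label{gre}
Consider the model (\ref{gauss}) with a random start. Fix $\tau>0$ and let $K=\lfloor\tau n/(2\log(m/n))\rfloor$. Then, in probability as $n\to\infty$,
\begin{equation}\label{grate}
\frac{\|e_K\|^2}{\|e_0\|^2}\longrightarrow\exp\Big(-\tau\max_{|z|=1}\theta_\ell(z)\Big),\qquad
\max_{|z|=1}\theta_\ell(z)=1-\Big(\frac\rho{2+(2\ell-1)\rho}\Big)^2 .
\end{equation}
In addition, with probability tending to one, every $x$ for which $x-x^{(0)}$ is a linear combination of $K$ rows satisfies
\begin{equation}\label{best}
\|x-\tilde x\|^2\ge(\exp(-\tau)-o(1))\|e_0\|^2 .
\end{equation}
\end{theorem}
\begin{proof}
The bound (\ref{best}) is the covering argument of rate--distortion theory; compare \cite{VST14}. The squared distance from a uniform unit vector to a fixed $K$-dimensional subspace has the law $\mathrm{Beta}(\frac{n-K}2,\frac K2)$. As $K=o(n)$, it is below a fixed $x$ with probability at most $x^{n/2}\exp(o(n))$. A union bound over the $\binom mK=\exp(\tau n/2+o(n))$ sets of rows proves (\ref{best}).

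For (\ref{grate}), fix a matrix satisfying Lemma~\ref{geo}. By homogeneity, we may take $e_0$ uniform in the unit ball. By (\ref{best}), we may assume that $\|e_t\|\ge c$ for $t\le2K$, and that
\[
P:=\frac n{KL^2}\log\frac{\|e_0\|^2}{\|e_K\|^2}\le1+o(1).
\]
Put $\varrho=\rho_\ell$ and $p_*=\varrho/(2-\varrho)$. By (\ref{equi}), $p_*=f_\ell(-1)$ is the minimum of $|f_\ell|$ on the circle. We must show that $P\to1-p_*^2$. Define
\[
r_t=\ip{a_{i_t}}{e_{t-1}},\qquad y_t=\frac{|r_t|}{\kappa L\|e_{t-1}\|},\qquad p_t=\frac{|\ip{\bar a}{e_t}|}{\kappa L\|e_t\|}.
\]
Let $\operatorname{Av}$ denote the average over $\ell\le t<K$. Put $D_+=\operatorname{Av}(p_t-p_*)_+$ and $D_-=\operatorname{Av}(p_*-p_t)_+$.

\emph{Step 1: a lower bound on $P$.} Lemma~\ref{geo}(a), and (d) applied to $\pm e_{t-1}$, give
\begin{equation}\label{select}
y_t\ge(1-o(1))(1+p_{t-1}).
\end{equation}
In particular $r_t\ne0$, so the active rows are distinct by Lemma~\ref{basic}. For $t>\ell$, Lemma~\ref{geo}(a) shows that $d_t$ is within $o(1)$ of $a_{i_t}-\frac\rho{1+(\ell-1)\rho}\sum_{j=1}^\ell a_{i_{t-j}}$. Hence
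\[
\|d_t\|^2=\frac{1-\rho}{1-\varrho}+o(1),\qquad\frac{\ip{\bar a}{d_t}}{\|d_t\|^2}=\varrho+o(1).
\]
Since $e_t=e_{t-1}-r_td_t/\|d_t\|^2$ and $\|e_t\|\le\|e_{t-1}\|$, we obtain
\begin{equation}\label{step}
p_t+p_{t-1}\ge(\varrho-o(1))y_t,\qquad
\log\frac{\|e_{t-1}\|^2}{\|e_t\|^2}\ge(1-\varrho-o(1))\frac{L^2}n\,y_t^2 .
\end{equation}
Thus $P\ge(1-\varrho-o(1))\operatorname{Av}(1+p_t)^2$, and $\operatorname{Av}p_t^2=O(1)$. From (\ref{select}) and (\ref{step}),
\[
p_*-p_t\le(1-\varrho)(p_{t-1}-p_*)+o(1)(1+p_{t-1}),
\]
so $D_-\le(1-\varrho)D_++o(1)$. By convexity,
\begin{equation}\label{lower}
\begin{aligned}
P&\ge(1-\varrho)\big[(1+p_*)^2+2(1+p_*)(D_+-D_-)\big]-o(1)\\
&\ge1-p_*^2+4p_*D_--o(1).
\end{aligned}
\end{equation}
In Steps 2 and 3 we prove that, with probability tending to one,
\begin{equation}\label{upper}
P\le\operatorname{Av}(1-p_t^2)_++o(1).
\end{equation}
The right side is at most $1-p_*^2+2p_*D_-+o(1)$. Together with (\ref{lower}), this forces $D_-\to0$ and $P\to1-p_*^2$, as required. The idea behind (\ref{upper}) is that a used vector $g_i$ stays correlated with the error, so few trajectories can end at a given point.

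\emph{Step 2: used rows at checkpoints.} Call $t$ good if $\max_i|\ip{a_i}{e_t}|\le L^2/\sqrt n$. Since $\sum_tr_t^2\le2$, only $O(n/L^4)=o(K)$ times are not good. Let $K'=K+o(K)$ be the first good time from $K$ on. Put $J=\lceil\log^4n\rceil$ and $h=\lceil2K/J\rceil$.

Let $t_j$ be the last good time not exceeding $\min(jh,K')$, or $0$ if there is none. Then $t_0=0$ and $t_J=K'$. Let $S_j$ be the set of rows active at some step in $(t_{j-1},t_j]$, so that $\sum_j|S_j|\le2K$. We claim that
\begin{equation}\label{cost}
\sum_{j=1}^J\sum_{i\in S_j}\chi_i(e_{t_j})\le\frac{KL^2}2\operatorname{Av}(1-p_t^2)_++o(n).
\end{equation}

Fix $j$. For $i\in S_j$, let $t(i)$ be the last step in $(t_{j-1},t_j]$ at which $i$ is active. Then $\ip{a_i}{e_{t(i)}}=0$, which gives
\[
\chi_i(e_{t(i)})=\tfrac12L^2(1-p_{t(i)}^2)_+ .
\]
If $t(i)<t_j$, then $i=i_{t(i)-\ell}$, so these times are distinct. Discard the rows for which $t(i)$ equals $t_j$ or is not good. Over all $j$ there are $o(K)$ of them, and they contribute $o(n)$ to (\ref{cost}).

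Let $s_1<\dots<s_q=t_j$ be the good times in $(t_{j-1},t_j]$. They differ by at most $h$, so each $e_{s_k}-e_{s_{k'}}$ lies in the span of at most $h+\ell$ rows. By Lemma~\ref{geo}(b), these rows have least singular value at least $c$. Therefore
\begin{equation}\label{near}
\|e_{s_k}-e_{s_{k'}}\|^2\le ChL^4/n=O(\log^{-3}n).
\end{equation}
Expand $e_{s_k}-e_{s_q}$ as a telescoping sum along the indices $k_r=\min(q,2^r\lceil k/2^r\rceil)$, $r=0,\dots,\lceil\log_2q\rceil$. At level $r$, consider a dyadic group of $2^{r+1}$ indices. The indices in its right half have increment zero. Those in its left half share one increment, which is spanned by the rows active in $(s_{k_r},s_{k_{r+1}}]$. None of these rows has $t(i)\le s_{k_r}$, so Lemma~\ref{geo}(c) applies. The sizes of the sets involved sum to $O(h)$ over the groups. By (\ref{near}), each level contributes a sum of squares $O(h\log^{-2}n)$. The triangle inequality over the $O(\log n)$ levels gives
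\[
\sum_i\ip{g_i}{e_{t(i)}-e_{t_j}}^2=O(h),
\]
where the sum is over the retained rows of $S_j$. Since $c\le\|e_{t_j}\|\le\|e_{t(i)}\|$, we have
\[
\chi_i(e_{t_j})\le\chi_i(e_{t(i)})+CL\,|\ip{g_i}{e_{t(i)}-e_{t_j}}|.
\]
The last terms sum to $O(JhL)=o(n)$ over all $i$ and $j$. This proves (\ref{cost}).

\emph{Step 3: counting backwards.} For each set $S$ of rows, fix a $J^{-2}$-net of the ball of radius $2$ in their span, with at most $(5J^2)^{|S|}$ points. A \emph{code} $\omega$ is a list $(S_j,v_j)_{j\le J}$ such that $\sum|S_j|\le2K$ and $v_j$ belongs to the net of $S_j$. For $z\in\mathbb R^n$, put
\[
z_j=z+\sum_{j'>j}v_{j'},\qquad\Phi(z,\omega)=\sum_j\sum_{i\in S_j}\chi_i(z_j).
\]
Let $\vartheta=1/(JL^2)$. For any vector $z'$, Lemma~\ref{geo}(d) gives
\[
\sum_S\prod_{i\in S}\vartheta\exp(-\chi_i(z'))\le\exp(C\vartheta nL).
\]
The point $z_j$ depends only on entries of the code with index above $j$. Summing over $(S_1,v_1)$, then $(S_2,v_2)$, and so on, we get, uniformly in $z$,
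\begin{equation}\label{kraft}
\sum_\omega\exp(-\Phi(z,\omega))\le(5J^2/\vartheta)^{2K}\exp(CJ\vartheta nL)=\exp(o(n)).
\end{equation}
Fix $\varepsilon>0$. Consider all points $z+\sum_jv_j$ for which $c/2\le\|z\|\le2$ and $\Phi(z,\omega)\le n\log(1/\|z\|)-\varepsilon n$. By (\ref{kraft}), their volume is at most
\[
\exp(-\varepsilon n+o(n))\int_{c/2\le\|z\|\le2}\|z\|^{-n}dz .
\]
The integral is $O(n)$ times the volume of the unit ball. So $e_0$ is not such a point, with probability tending to one.

The actual run defines a code. Take the sets of Step 2, take $v_j$ within $J^{-2}$ of $e_{t_{j-1}}-e_{t_j}$, and put $z=e_0-\sum v_j$. Then $\|z_j-e_{t_j}\|\le1/J$. By Lemma~\ref{geo}(b) and the Cauchy--Schwarz inequality, $\Phi(z,\omega)$ differs from the left side of (\ref{cost}) by $O(L\sqrt{Kn/J})=o(n)$. Moreover, $c/2\le\|z\|\le\|e_K\|+1/J$ and $\|e_0\|\le1$. Hence
\[
\frac{KL^2}2P\le n\log\frac1{\|z\|}+o(n)\le\frac{KL^2}2\operatorname{Av}(1-p_t^2)_++\varepsilon n+o(n).
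\]
Since $KL^2\sim\tau n$ and $\varepsilon$ is arbitrary, (\ref{upper}) follows.
\end{proof}

{\bf Remark 4.} For any fixed relative error in this model, the ratio of the iteration counts of MWRK and MWRKO tends to
\[
\frac{(1+\rho)(2-\rho)^2}{(1-\rho)(2+\rho)^2}.
\]
By (\ref{best}), MWRKO asymptotically uses at most $9/8$ times as many rows as any method that builds its correction from the rows it selects, even with unlimited memory and computation. With $\ell\ge1$ stored rows, the factor is at most $1+1/(4\ell(\ell+1))$.

{\bf Remark 5.} The GRKO rule selects a weighted residual that is at least $1/\sqrt2$ times the largest. So (\ref{select}) holds with this extra factor. Averaging the first inequality in (\ref{step}) gives $\operatorname{Av}y_{t+1}\ge2/(2\sqrt2-\varrho)-o(1)$. As $\varrho<1/2$, the second gives $P\ge0.36-o(1)$. Thus GRKO is within a factor $2.8$ of the bound (\ref{best}). We have not determined its exact constant.

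\section{Examples}
This section evaluates the formulas. The iteration counts quoted are published ones; no new experiments were run.

\begin{example}\upshape
Let the entries of $A$ be independent and uniform on $[c,1]$. After scaling, $c_t=\rho=3(1+c)^2/(4(1+c+c^2))$ for $t\ne0$. Theorem~\ref{cyc} applies directly. Theorem~\ref{gre} applies to Gaussian entries with the same mean and variance. The constants are as follows.
\begin{center}
\begin{tabular}{cc|cc|cc}
\hline
&&\multicolumn{2}{c|}{cyclic}&\multicolumn{2}{c}{maximal residual}\\
$c$&$\rho$&$\eta_0$&$\eta_1$&$\max\theta_0$&$\max\theta_1$\\\hline
0&0.7500&0.400&0.727&0.640&0.926\\
0.5&0.9643&0.069&0.675&0.133&0.894\\
0.9&0.9991&0.0018&0.667&0.0037&0.889\\\hline
\end{tabular}
\end{center}
For $c=0$, the cyclic gain is $\eta_1/\eta_0\approx1.82$. At size $10000\times500$, \cite[Table 1]{LWBL} reports $16658/8151\approx2.04$, with a fixed start and with the slower run lasting more than one sweep. The limiting greedy gain is $1.45$, whereas \cite[Table 1]{WLBL} reports $1612/530\approx3.04$ at size $9000\times500$. Theorem~\ref{gre} needs $\log(m/n)$ to be large, and it is not numerically accurate at that size.
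\end{example}

\begin{example}\upshape
Let the rows follow the stationary autoregression $a_{t+1}=\sqrt{1-\varepsilon^2}\,a_t+\varepsilon n^{-1/2}g_{t+1}$. Then $f_0=\sqrt{1-\varepsilon^2}$ and $f_1=0$. The rate per step is $\varepsilon^2/n$ for the Kaczmarz method and $1/n$ with one stored row. For the same rows, \cite{BJNNW} obtains a rate of order $\varepsilon/n$ with a replay buffer of at least $\varepsilon^{-7}$ rows. That result also allows noisy equations, which we do not treat.
\end{example}

\section{Conclusion}
On large random systems with correlated rows, the effect of oblique projection is described by the Schur algorithm. The cyclic rule attains the mean of $1-|f_\ell|^2$ for every stationary correlation. On tall Gaussian matrices with nonzero mean, the maximal weighted residual rule attains its maximum, multiplied by $2\log(m/n)$. These formulas show when stored rows remove the cost of correlation, when they are harmful, and why one stored row is already close to optimal on the usual test matrices. The results are limits in which $\ell$ and the correlations are fixed. The exact greedy rate at a fixed aspect ratio $m/n$ is not covered by our argument.

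\end{document}
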